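# Absolute Value Equations under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the NP-hard equation $Ax+B|x|=b$ when $A$ and $B$ are $n\times n$, $\|B\|\le 1$, and $A$ is a fixed matrix $\bar A$ plus independent Gaussian noise of standard deviation $\sigma\le1$ in each entry. If $\|\bar A\|\le1$ and $b\neq 0$ is fixed, we find all solutions with high probability in an expected $n^{O(1)}\exp(O(\sigma^{-2}\log^2(2/\sigma)))$ real arithmetic operations. For constant $\sigma$, an expected $n^{3+o(1)}$ operations give success probability $1-o(1)$. Neither existence nor uniqueness of a solution is assumed. For arbitrary $\bar A$ of norm polynomial in $n$, a second algorithm needs $\exp(O(\sigma^{-2}\log^5(n/\sigma)))$ operations. Both algorithms also recover a planted solution whose nonzero components are not too small. The power $\sigma^{-2}$ is optimal for listing the solutions. It is also optimal for deciding solvability, unless 3-SAT with $m$ clauses can be decided in randomized time $\exp(m^{1-c})$, for some $c>0$, in the same model of computation.

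**Keywords:** absolute value (AV) equations, AV algorithm, smoothed complexity, Gaussian matrices

## 1. Introduction

The subject of this paper is the square absolute value (AV) equation

$$Ax+B|x|=b, \tag{1}$$

with $A,B\in R^{n\times n}$ and $b\in R^n$. Mangasarian [6] proved that it is NP-hard and that it contains the linear complementarity problem. Yet a few linear programs solved 95 of his 100 random solvable square problems, with no increase in the failure rate between $n=50$ and $n=1000$. Experiments with $B=-I$ and independent entries of constant size in $A$ gave similar results [7]. This raises the question of whether such problems are provably easy, and how much randomness it takes to remove the hardness.

We answer this question for Gaussian noise of standard deviation $\sigma\le1$ added to a fixed center $\bar A$, with $\|B\|\le1$. This is the setting of smoothed analysis [16]. Up to logarithmic factors, the exponent in the cost of solving (1) turns out to be $\sigma^{-2}$ in place of $n$.

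Section 2 defines the random problems and shows that satisfiability problems of size almost $\sigma^{-2}$ survive the noise. Section 3 describes the law of the matrix given a solution and a sequence of adaptively chosen linear solves. Section 4 contains the main result, Proposition 2. It says that for $\|\bar A\|\le1$ and constant $\sigma$, all solutions can be found with probability $1-o(1)$ at the expected cost of $n^{o(1)}$ Gaussian eliminations. In Section 5 the center may have any polynomially bounded norm, and the cost is quasi-polynomial for constant $\sigma$. Section 6 lists limitations and open questions.

The polynomial-time guarantees known to us require special structure or a contraction condition. Examples are $\|A^{-1}\|<1$ with $B=-I$ [8], and $\|A^{-1}B\|_\infty\le r$ for a fixed $r<1$ [2]. The survey [5] gives others, and [19] treats rectangular problems. Random problems lie far from the singular value condition. A centered Gaussian matrix satisfies it only when $\sigma$ is at least of order $\sqrt n$, and for constant $\sigma$ it has on the order of $\sqrt n$ singular values below one [18]. We know of no earlier average-case or smoothed polynomial bound in this range.

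Our method is to set aside $k$ equations. A fixed point iteration, with about $k$ free parameters, solves the remaining ones. This iteration need not be a contraction, but once $k$ is large compared with $\sigma^{-2}$ it contracts on the vectors it actually meets. The equations set aside are independent of the iteration, and we use them to prune a search over the parameters.

Several ingredients come from earlier work. Splitting off a few directions to make an iteration converge is the Lyapunov–Schmidt idea, used numerically in [14]. Search by subdivision and pruning was applied to random polynomial systems in [10]. Bounding an inverse through one independent Gaussian row follows [12]. Conditioning on adaptive matrix-vector *products* is a known technique [1, 3], and Lemma 3 is a counterpart for linear *solves*. Hardness that survives noise was shown for ReLU networks in [15].

Our notation is as follows. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1$ is the vector of ones. For $s\in\{-1,1\}^n$ we put $D_s=\operatorname{diag}(s)$, and $\operatorname{sign}(0)=1$. The pseudoinverse of $H$ is $H^+$, its restriction to a subspace $X$ is $H|_X$, and $H^{-1}(Y)$ is a preimage. The orthogonal projector onto $X$ is $P_X$, and $Y\ominus X=Y\cap X^\perp$. An orthonormal basis of a subspace is always obtained by Gram–Schmidt from the columns of its projector, so it depends on the subspace alone. The letters $c,C$ denote positive absolute constants. We count real arithmetic operations, comparisons and square roots.

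## 2. Random Problems and Their Hardness

Throughout, $n\ge2$ and

$$A=\bar A+\sigma G,\qquad 0<\sigma\le1,\qquad \|\bar A\|\le\alpha,\qquad \|B\|\le1, \tag{2}$$

where $G$ has independent standard Gaussian entries and $\bar A,B$ are fixed. A problem with $\sigma>1$ takes this form after division by $\sigma$. We allow two kinds of right side.

- **(F) Fixed.** The vector $b\ne0$ is fixed.
- **(P) Planted.** We have $b=Ax^*+B|x^*|$ for a fixed $x^*\neq0$ whose nonzero components have modulus at least $n^{-3}\|x^*\|$.

A vector drawn uniformly from $[-1,1]^n$ meets the condition in (P) with probability $1-o(1)$. An algorithm receives $A,B,b,\sigma,\alpha$, but not $\bar A$ or $x^*$. It *succeeds* if it outputs the whole solution set in case (F), or a set of solutions containing $x^*$ in case (P).

We begin with the limits on any such algorithm.

**Proposition 1 (Hardness under Noise).** *Consider case (F) with $B=-I$, $n\ge q$ and $\sigma\le1/(\sqrt q\log q)$.*

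*(i) There are $\bar A$ and $b$ for which (1) has at least $2^{q-1}$ solutions with probability $1-o(1)$.*

*(ii) From a 3-SAT formula with $m$ clauses one can compute in polynomial time an integer $q$ with $m\le q\le m(\log m)^{O(1)}$ and, for any $n\ge q$, data $\bar A,b$ such that, with probability $1-o(1)$, (1) is solvable exactly when the formula is satisfiable.*

*In both parts $\|\bar A\|\le1$ if $n=q$, and $\|\bar A\|\le n^2$ otherwise. The terms $o(1)$ tend to zero as $q\to\infty$, uniformly in $n$ and $\sigma$.*

**Proof:** We start with (ii). The nearly linear PCP theorem [4] and the occurrence reduction of [11] give constants $d\ge3$ and $c>0$, and a polynomial-time transformation with the following properties. The new formula has $q_1$ variables, each occurring between 1 and $d$ times, and $q_2$ clauses of three literals, where $m\le q_2\le m(\log m)^{O(1)}$. It is satisfiable if the original is. Otherwise every assignment violates at least $cq_2$ clauses. Put $q=q_1+q_2\le4q_2$.

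Let $(Es)_j$ be the sum of the values $\pm1$ of the literals of clause $j$ under the assignment $s$. Then $\|E\|\le\sqrt{3d}\le d$. The number $(Es)_j+2$ belongs to $\{1,3,5\}$ if the clause is satisfied and equals $-1$ otherwise. With $\theta=1/(8d)$, define

$$A_0=\begin{bmatrix}0&0\\ \theta E&0\end{bmatrix},\quad b_0=-\begin{bmatrix}\mathbf 1\\2\theta\mathbf 1\end{bmatrix},\quad \bar A=\begin{bmatrix}A_0&0\\0&n^2I\end{bmatrix},\quad b=\begin{bmatrix}b_0\\0\end{bmatrix}.$$

Write the unknown as $(w,u)\in R^q\times R^{n-q}$ and partition $G$ accordingly. With probability $1-o(1)$ we have $\|G\|\le3\sqrt n$ and $\sigma\|G_{11}\|\le3/\log q$. The last $n-q$ equations read

$$u=n^{-2}(|u|-\sigma G_{21}w-\sigma G_{22}u).$$

By contraction they have a unique solution $u(w)$, with $u(0)=0$ and Lipschitz constant at most $6n^{-3/2}$. Thus (1) is equivalent to

$$(A_0+\sigma G_{11})w-|w|+\phi(w)=b_0, \tag{3}$$

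where $\phi(w)=\sigma G_{12}u(w)$ vanishes at $0$ and has Lipschitz constant at most $18/n$.

Suppose that $w=(w^1,w^2)\in R^{q_1}\times R^{q_2}$ solves (3). Since $\|A_0\|\le1/8$ and $\|b_0\|\le\sqrt q$, we have $\|w\|\le2\sqrt q$ for large $q$. Hence $\|A_0w-|w|-b_0\|=o(\sqrt q)$. For $s=\operatorname{sign}(w^1)$ this gives first $\|w^1-s\|=o(\sqrt q)$ and then

$$\big\|\,|w^2|-\theta(Es+2\cdot\mathbf 1)\big\|^2=o(q).$$

Each violated clause contributes at least $\theta^2$ to the left side. Only $o(q)$ clauses are therefore violated, so the formula is satisfiable.

Conversely, let $s$ satisfy the formula, and put $\bar w=(s,\theta(Es+2\cdot\mathbf 1))$. Its components have modulus in $[\theta,1]$. Define

$$\hat w=\bar w/\|\bar w\|,\quad g=G_{11}\hat w,\quad S=A_0-D_{\operatorname{sign}\bar w}+\sigma G_{11},\quad S_0=S-\sigma g\hat w'.$$

Then $S_0\bar w=b_0$, and $S_0$ is independent of $g$. With probability $1-o(1)$, both $S^{-1}$ and $S_0^{-1}$ have norm at most 2, and $\|S_0^{-1}g\|_\infty\le4\sqrt{\log q}$. The Sherman–Morrison formula gives

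$$S^{-1}b_0-\bar w=-\frac{\sigma\|\bar w\|\,S_0^{-1}g}{1+\sigma\hat w'S_0^{-1}g},$$

which is $o(1)$ in the maximum norm. The contraction $w\mapsto S^{-1}(b_0-\phi(w))$ has a fixed point within $O(\sqrt q/n)$ of $S^{-1}b_0$. This point has the signs of $\bar w$, and so it solves (3).

For (i), use $q$ variables and no clauses. The last argument shows that each of the $2^q$ sign vectors belongs to a solution of (3) with probability $1-o(1)$. Markov's inequality, applied to the number of those that do not, completes the proof. ■

By (i), listing all solutions can require $\exp(c\sigma^{-2}/\log^2(1/\sigma))$ operations for small $\sigma$. By (ii), deciding solvability with probability $2/3$ in time $n^{O(1)}\exp(\sigma^{-2+\tau})$, for a fixed $\tau\in(0,1)$, would decide 3-SAT in randomized time $\exp(O(m^{1-\tau/3}))$. This would refute, in our model of computation with Gaussian sampling, the randomized Satisfiability Hypothesis [17, 9]. Likewise, a polynomial algorithm for $\sigma=n^{-\tau}$ and $\alpha=n^2$ would decide 3-SAT in randomized polynomial time.

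The upper bounds require some preparation.

## 3. Conditioning on a Solution

Almost surely all matrices $A+BD_s$ are nonsingular. To *check* a sign vector $s$ is to solve $(A+BD_s)x=b$ and to output $x$ if $D_sx\ge0$. This costs $O(n^3)$ operations and produces only true solutions. Our task is to find a short list of sign vectors to check.

Let $p=n-1$, and let the rows of $\Pi\in R^{p\times n}$ be an orthonormal basis of $b^\perp$. Put

$$H=\Pi A,\qquad \bar H=\Pi\bar A,\qquad f(x)=-\Pi B|x|.$$

The map $f$ is positively homogeneous and 1-Lipschitz. A *root* is a unit vector $v$ with $Hv=f(v)$. Every solution of (1) is a positive multiple of a root.

In case (F), the entries of $H$ are independent Gaussians with means $\bar H$ and variance $\sigma^2$. Call this law $\mathbb P$. For a unit vector $v$, let $\mathbb P_v$ be $\mathbb P$ conditioned on $Hv=f(v)$, so that $H|_{v^\perp}$ retains its Gaussian law. In case (P), the law of $H$ given $b$ is exactly $\mathbb P_v$ with $v=x^*/\|x^*\|$.

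If $v$ has no zero component, let $\mathbb Q_v$ be the probability law whose density relative to $\mathbb P_v$ is proportional to

$$\Delta_v=\big|\det\,(H+\Pi BD_{\operatorname{sign}v})|_{v^\perp}\big|.$$

Statements about $\mathbb Q_v$ refer to such $v$ only. Under all these laws $H$ has full row rank almost surely.

We use the linear Blaschke–Petkantschin formula [13, Theorem 7.2.1]. For a nonnegative measurable function $\psi$ on $q\times(q+r)$ matrices it states that

$$\int\psi(F)\,dF=c_{q,r}\iint\psi(MO_U')\,|\det M|^r\,dM\,dU. \tag{4}$$

Here $M$ is $q\times q$, the kernel $U$ ranges over the $r$-dimensional subspaces with their invariant measure, and the columns of $O_U$ are an orthonormal basis of $U^\perp$.

The first assertion below is an instance of the Kac–Rice formula.

**Lemma 1.** *Let $N$ be the number of roots under $\mathbb P$. There is a probability density $\rho$ on the unit sphere such that, for measurable $\psi\ge0$,*

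$$\mathbb E\sum_{v\ \mathrm{root}}\psi(v,H)=\mathbb EN\int \mathbb E_{\mathbb Q_v}[\psi(v,H)]\,\rho(v)\,dv. \tag{5}$$

*Put $\Theta=n(1+\alpha)/\sigma$. If $0<\eta\le\Theta^{-3}$, the vectors with at least $r$ components of modulus at most $\eta$ have $\rho$-measure at most $8(\eta\Theta^3)^r$.*

**Proof:** The roots in the orthant of $s$ are the unit null vectors of $H_s=H+\Pi BD_s$ in that orthant. Almost surely each orthant has at most one root, and no root has a zero component. Apply (4) to $H_s$ with a one-dimensional kernel and sum over $s$. This gives (5), with $\rho$ proportional on the orthant of $s$ to

$$\exp\big(-\|\bar H_sv\|^2/2\sigma^2\big)\;\mathbb E\,|\det(\bar H_sO_v+\sigma G_p)|.$$

Here $\bar H_s=\mathbb EH_s$ has norm at most $1+\alpha$, and $G_p$ is a standard Gaussian $p\times p$ matrix.

Move $v$ at unit speed along a great circle. The logarithm of the first factor changes at rate at most $(\Theta/n)^2$. The second factor does not depend on the choice of the basis $O_v$, so we may move just one column of that basis, at unit speed. The determinant is affine in this column. For a standard Gaussian vector $g$ we have

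$$\mathbb E|h_0+h'g|\ge\max\{|h_0|,\sqrt{2/\pi}\,\|h\|\}. \tag{6}$$

Hence the logarithm of the second factor changes at rate at most $2\Theta/n$. Altogether, $\log\rho$ has Lipschitz constant at most $3\Theta^2/n^2$ in each orthant.

Fix $r$ coordinates, and let $\Omega$ be the set of unit vectors in which all of them have modulus at most $\eta$. Let $S$ multiply these coordinates by $1/(\eta\Theta^2)$. The map $v\mapsto Sv/\|Sv\|$ is injective, preserves orthants, and has Jacobian $(\eta\Theta^2)^{-r}\|Sv\|^{-n}$.

On $\Omega$ we have $\|Sv\|^n\le(1+n\Theta^{-4})^{n/2}\le e^{1/8}$. The angle between $v$ and $Sv$ is at most $(\pi/2)\sqrt n\,\Theta^{-2}$, so $\log\rho$ changes by less than $1.7$. The image of $\Omega$ has $\rho$-measure at most one. Therefore $\Omega$ has $\rho$-measure at most $8(\eta\Theta^2)^r$. There are at most $n^r\le\Theta^r$ choices of coordinates. ■

The next lemma lets an algorithm bound the number of roots that it has to find.

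**Lemma 2.** *Let $\mathcal L$ be a list of sign vectors computed from $H$, and put*

$$\beta=\int\mathbb Q_v(\operatorname{sign}v\notin\mathcal L)\,\rho(v)\,dv.$$

*Under $\mathbb P$, the probability that the sign vector of some root is missing from $\mathcal L$ is at most $\beta\,\mathbb EN$. If $\beta\le1/2$, then $\mathbb EN\le2\,\mathbb E|\mathcal L|$.*

**Proof:** By (5), the expected number of missed roots is $\beta\,\mathbb EN$. Each listed vector accounts for at most one root, so $\mathbb EN\le\mathbb E|\mathcal L|+\beta\,\mathbb EN$. Finally, $\mathbb EN\le2^n$ is finite. ■

The weight $\Delta_v$ has little effect on a single row or column. Call $g$ *fresh* for a sigma-field $\mathcal G$ if two conditions hold:

- Under $\mathbb P_v$, the vector $g$ is standard Gaussian given $\mathcal G$.
- In $\mathcal G$-measurable orthonormal bases, $H$ is obtained from a $\mathcal G$-measurable matrix by adding $\sigma g$ to part of one row or one column.

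In that case $\Delta_v=|h_0+h'g|$ with $\mathcal G$-measurable coefficients. By (6), its conditional $L^2$ norm is at most twice its conditional mean. The Cauchy–Schwarz inequality now gives, for $\psi\ge0$,

$$\mathbb E_{\mathbb Q_v}[\psi\mid\mathcal G]\le2\,\mathbb E_{\mathbb P_v}[\psi^2\mid\mathcal G]^{1/2}. \tag{7}$$

The same bound holds with $\mathbb P_v$ on the left. We often combine it with the estimate

$$\Pr\big(\|\mu+g\|\le t\sqrt k\big)\le(t\sqrt e)^k \tag{8}$$

for a standard Gaussian $g\in R^k$ and any $\mu$. This follows because the unit ball of $R^k$ has volume at most $(2\pi e/k)^{k/2}$.

**Lemma 3 (Adaptive Solves).** *Work under $\mathbb P_v$. Let $Y_0\subset Y_1\subset\cdots$ be proper subspaces of $R^p$, where $Y_0$ is fixed and contains $f(v)$. Put $X_t=H^{-1}(Y_t)$ and $\nu_t=\dim Y_t=\dim X_t-1$. Let $\mathcal F_t$ be generated by $Y_i$, $X_i$ and $H|_{X_i}$ for $i\le t$, and suppose that $Y_{t+1}$ is $\mathcal F_t$-measurable.*

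*Put $U=X_{t+1}\ominus X_t$ and $Z=Y_{t+1}\ominus Y_t$. As a map from $X_t\oplus U\oplus X_{t+1}^\perp$ to $Y_t\oplus Z\oplus Y_{t+1}^\perp$, write*

$$H=\begin{bmatrix}*&\Gamma&F_1\\0&\Lambda&F_2\\0&0&M\end{bmatrix}. \tag{9}$$

*Given $\mathcal F_t$ and $U$, the five named blocks have joint density proportional to*

$$|\det\Lambda|^{\nu_t}\,|\det M|^{\nu_{t+1}}\,\varphi. \tag{10}$$

*Here $\varphi$ is the density of independent Gaussian entries of variance $\sigma^2$ centered at the corresponding entries of $\bar H$. In particular these blocks are conditionally independent, and $\Gamma$ is Gaussian.*

**Proof:** Let $M_t=P_{Y_t^\perp}H|_{X_t^\perp}$, which is square. We show by induction that, given $\mathcal F_t$, the density of $H|_{X_t^\perp}$ is proportional to $|\det M_t|^{\nu_t}\varphi$.

For $t=0$, apply (4) to the $(p-\nu_0)\times p$ Gaussian matrix $P_{Y_0^\perp}H|_{v^\perp}$, whose kernel is $X_0\cap v^\perp$. The remaining rows are independent of this matrix, and their restrictions to $X_0$ and $X_0^\perp$ are independent. This proves the claim.

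Assume the claim at $t$. Apply (4) to $P_{Y_{t+1}^\perp}H|_{X_t^\perp}$, whose kernel $U$ has dimension $\nu_{t+1}-\nu_t$. This multiplies the density by $|\det M|^{\nu_{t+1}-\nu_t}$. The Gaussian factor of the new zero block is constant once $\mathcal F_t$ and $U$ are given. Since $|\det M_t|=|\det\Lambda||\det M|$, we obtain (10). Conditioning also on $\Gamma$ and $\Lambda$ gives the claim at $t+1$. ■

These lemmas suffice for both algorithms.

## 4. Subdivision Algorithm via Reserved Equations

In this section $\alpha\le1$. Fix a sufficiently large absolute constant $C_0$. Call positive integers $k,T,J$, with $T\ge2$, *admissible* if

$$k\ge C_0T,\qquad \sigma\sqrt k\ge C_0(1+\alpha\log T),\qquad \gamma^T\le2^{-J-1},\quad\text{where }\gamma=\frac{16}{\sigma\sqrt k}. \tag{11}$$

These conditions imply $\gamma\le1/2$ and $J\le k^2$. They remain true when $k$ is increased.

Suppose that $n>4k$. Let $H_1,f_1$ consist of the first $k$ rows of $H,f$, and let $H_2,f_2$ consist of the others. The subspace $K=\ker H_2$ has dimension $k+1$. The norm of $H_2^+$ may be very large. We show that it is nevertheless small on vectors generated adaptively.

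**Lemma 4.** *Let $w_1,\dots,w_T\in R^{p-k}$, where $w_t$ is a measurable function of $K$ and $H_2^+w_1,\dots,H_2^+w_{t-1}$. Assume (11). Under either $\mathbb P_v$ or $\mathbb Q_v$, with probability at least $1-e^{-ck}$,*

$$\|H_2^+w\|\le\gamma\|w\|\qquad\text{for all }w\in\operatorname{span}\{f_2(v),w_1,\dots,w_T\}.$$

**Proof:** Identify $R^{p-k}$ with the last coordinates of $R^p$. Choose orthonormal vectors $y_0,\dots,y_T$ in it successively, by a fixed rule, so that $f_2(v)$ is a multiple of $y_0$ and $w_t\in\operatorname{span}\{y_0,\dots,y_t\}$. Let $Y_t$ be spanned by the first $k$ coordinate vectors and $y_0,\dots,y_t$. In the notation of Lemma 3, let the unit vectors $u_0$ and $u_t$ span $X_0\ominus K$ and $X_t\ominus X_{t-1}$.

The matrix $L=(y_i'Hu_j)_{0\le i,j\le T}$ is upper triangular. It represents $H_2$ as a map from $\operatorname{span}\{u_j\}\subset K^\perp$ to $\operatorname{span}\{y_i\}$. Thus $L^{-1}$ represents $H_2^+$ on the latter space. Moreover, $K$ is $\mathcal F_0$-measurable and, inductively, $H_2^+w_t$ is $\mathcal F_t$-measurable. Hence Lemma 3 applies. We must bound the smallest singular value of $L$ below by $\sigma\sqrt k/16$.

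*The first diagonal entry.* The functional $y_0'H$ on $X_0$ has kernel $K$, so its norm is $|L_{00}|$. The subspace $X_0$ is determined by the rows orthogonal to $Y_0$. The restriction of $y_0'H$ to the $(k+1)$-dimensional space $X_0\cap v^\perp$ is therefore its mean plus $\sigma$ times a fresh vector. By (7) and (8), $|L_{00}|\ge\sigma\sqrt k/8$ except with probability $Ce^{-ck}$.

*The other diagonal entries.* Fix $t\ge1$, and condition on $\mathcal F_{t-1}$, on $u_t$, and on all blocks of (9) except $\Lambda=L_{tt}$. By (10), under either law the density of $\lambda=L_{tt}/\sigma$ is proportional to

$$|h_0+h_1\lambda|\,\omega(\lambda),\qquad \omega(\lambda)=|\lambda|^\nu e^{-(\lambda-\mu)^2/2},\qquad \nu\ge k.$$

By reflection we may assume $\mu\ge0$. Let $I_0=[-\sqrt k/8,\sqrt k/8]$ and $I_1=[\sqrt k/2,\sqrt k]$. Then

$$\max_{I_0}\omega\le4^{-k}e^{k/2}\min_{I_1}\omega.$$

Also $\int_{I_0}|h_0+h_1\lambda|\,d\lambda\le C\int_{I_1}|h_0+h_1\lambda|\,d\lambda$, by rescaling and the equivalence of norms on affine functions. Hence $\lambda\in I_0$ has probability at most $C(\sqrt e/4)^k$.

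*The noise above the diagonal.* For $i<j$ write $L_{ij}=y_i'\bar Hu_j+\sigma g_{ij}$. By Lemma 3, the column $g_j=(g_{ij})_{i<j}$ is fresh for a sigma-field containing $\mathcal F_{j-1}$. It is also $\mathcal F_j$-measurable. For every fixed vector $a$, (7) gives

$$\mathbb E[\exp(a'g_j)\mid\mathcal F_{j-1}]\le2\exp(\|a\|^2).$$

For fixed unit vectors $a,\tilde a$, successive conditioning yields

$$\mathbb E\exp\Big(\tau\sum_{i<j}a_ig_{ij}\tilde a_j\Big)\le2^Te^{\tau^2}.$$

So the sum exceeds $\sqrt k/64$ with probability at most $2^T\exp(-k/2^{14})$. Take a union bound over two $1/4$-nets of the unit sphere, each of size at most $9^{T+1}$. Since $k\ge C_0T$, the strictly upper triangular matrix $(g_{ij})$ has norm at most $\sqrt k/32$ except with probability $e^{-ck}$.

*The mean above the diagonal.* The full matrix $(y_i'\bar Hu_j)$ has norm at most $\alpha$. Repeated bisection splits its strict upper triangle into $\lceil\log_2(T+1)\rceil$ families of rectangular blocks. The blocks of one family occupy disjoint rows and columns, so each family has norm at most $\alpha$. By (11), the triangle has norm at most $\sigma\sqrt k/32$.

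Outside an event of probability $e^{-ck}$, the smallest singular value of $L$ is therefore at least $\sigma\sqrt k\,(1/8-1/32-1/32)=\sigma\sqrt k/16$. ■

For $\xi\in K$, let $x(\xi)=x^T$ be the result of the iteration

$$x^0=0,\qquad x^t=\xi+H_2^+f_2(x^{t-1}),\quad t=1,\dots,T. \tag{12}$$

Identify $K$ with $R^{k+1}$ through its orthonormal basis. The *cubes of level $j$* are obtained by cutting $[-1,1]^{k+1}$ into cubes of side $2^{1-j}$. Their radius is $\delta_j=2^{-j}\sqrt{k+1}$.

**Algorithm 1 (Subdivision Algorithm).** *If $n\le4k$, check all sign vectors. Otherwise keep the cube of level $0$. For $j=1,\dots,J$, examine the $2^{k+1}$ subcubes of each cube kept at level $j-1$. Keep a subcube with center $\xi$ if it meets the unit sphere of $K$ and*

$$\|H_1x(\xi)-f_1(x(\xi))\|\le9\sigma\sqrt k\,\delta_j. \tag{13}$$

*Check $\operatorname{sign}x(\xi)$ for the center $\xi$ of each cube kept at level $J$.*

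**Lemma 5.** *There are absolute constants $c_1,C_1>0$ such that the following hold for admissible parameters.*

*(i) Under $\mathbb P$ and under each $\mathbb P_v$, the expected number of cubes examined and sign vectors checked is at most $e^{C_1k}$.*

*(ii) Suppose that the nonzero components of $v$ exceed $3\sqrt n\,2^{-J}$ in modulus. Under either $\mathbb P_v$ or $\mathbb Q_v$, with probability at least $1-e^{-c_1k}$, the algorithm checks some $s$ with $D_sv\ge0$.*

**Proof:** Both parts are immediate if $n\le4k$, so assume the contrary.

(i) Condition on $H_2$, which determines $x(\xi)$ for every $\xi$. The vector $H_1x(\xi)$ is then Gaussian with covariance $\sigma^2r^2I$. Under $\mathbb P$ we have $r=\|x(\xi)\|$, and under $\mathbb P_v$ we have $r=\|P_{v^\perp}x(\xi)\|$.

Let $\ell$ be a line through the origin of $K$, containing $P_Kv$ in the second case. Since $P_Kx(\xi)=\xi$, we have $r\ge\operatorname{dist}(\xi,\ell)$. By (8), the test (13) is passed with probability at most

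$$\big(15\delta_j/\operatorname{dist}(\xi,\ell)\big)^k. \tag{14}$$

For $h\ge\delta_j$, consider the cubes of level $j$ that meet the unit sphere and have center within $h$ of $\ell$. Each meets one of two $k$-dimensional spherical caps of geodesic radius at most $\pi h$. These caps can be covered by $(Ch/\delta_j)^k$ balls of radius $\delta_j$. By comparison of volumes, each ball meets at most $C^k$ cubes. After enlarging $C$, there are thus at most $(Ch/\delta_j)^k$ such cubes.

Group the centers into shells with outer radii $h=2^i\delta_j$, $0\le i\le j$, and use (14) for $i\ge1$. Each shell contributes at most $C^k$ kept cubes in expectation. Since $J\le k^2$, part (i) follows.

(ii) Put $z=v/\|P_Kv\|$, or $z=v$ if $P_Kv=0$. By homogeneity $Hz=f(z)$, and hence

$$z=P_Kz+H_2^+f_2(z).$$

Choose nested cubes containing $P_Kz$ by a fixed rule, and call their centers $\xi_j$. The iteration (12) with $\xi=\xi_j$ satisfies

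$$x^t-z=(\xi_j-P_Kz)+H_2^+w_t,\qquad w_t=f_2(x^{t-1})-f_2(z).$$

For fixed $v$ and $j$, the vectors $w_t$ meet the hypothesis of Lemma 4. Its conclusion therefore holds at all levels except with probability $Je^{-ck}$.

On this event $\|v-P_Kv\|=\|H_2^+f_2(v)\|\le1/2$. Hence $1\le\|z\|\le2$ and $\|P_Kz\|=1$, so the chosen cubes meet the unit sphere. Also $\|x^t-z\|\le\delta_j+\gamma\|x^{t-1}-z\|$, which gives

$$\|x(\xi_j)-z\|\le2\delta_j+2\gamma^T\le3\delta_j. \tag{15}$$

Put $d=x(\xi_j)-z$ and $d_\perp=P_{v^\perp}d$. These vectors are determined by $H_2$. Thus

$$H_1d=(v'd)f_1(v)+\bar H_1d_\perp+\sigma\|d_\perp\|\,g$$

for a fresh $g\in R^k$. By (7), $\|g\|\le2\sqrt k$ except with probability $2e^{-k/4}$. Since $H_1z=f_1(z)$, the left side of (13) is then at most

$$(3+2\sigma\sqrt k)\|d\|\le9\sigma\sqrt k\,\delta_j.$$

All the chosen cubes are therefore kept, except with probability $J(e^{-ck}+2e^{-k/4})\le e^{-c_1k}$. By (15) and $3\delta_J\le3\sqrt n\,2^{-J}$, the vector $x(\xi_J)$ has the sign of $v$ in every nonzero component of $v$. ■

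**Proposition 2 (Complexity for Bounded Centers).** *Assume (2) with $\alpha\le1$. Let $0<\epsilon\le1/2$ and*

$$\kappa=\sigma^{-2}\big(1+\alpha\log(1/\sigma)\big)^2.$$

*For suitable parameters depending only on $n,\sigma,\alpha,\epsilon$, Algorithm 1 succeeds with probability at least $1-\epsilon$ in both cases (F) and (P). Its expected number of operations is at most*

$$(n/\epsilon)^{C}\,e^{C\kappa}.$$

*If $\sigma$ is constant and $\epsilon=n^{-o(1)}$, the expected number of operations is $n^{3+o(1)}$.*

**Proof:** Let $k(J)$ be the least $k$ that is admissible with $J$ and some $T$. Taking $T=J+1$ shows that

$$k(J)=O(J+\kappa). \tag{16}$$

Indeed, $\sigma^{-2}(1+\alpha\log T)^2$ is $O(\kappa)$ if $T\le\sigma^{-4}$, and is $O(T)$ otherwise. For constant $\sigma$ and large $J$, we may instead take $T=\lceil3J/\log_2J\rceil$ and $k=\lceil C_0T\rceil$. Then $\gamma^T=2^{-(3/2+o(1))J}$, so

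$$k(J)=O(J/\log J)\qquad\text{for constant }\sigma. \tag{17}$$

Put $J_0=\lceil\log_2(96\sqrt n\,\Theta^3)\rceil$. For admissible parameters with $J\ge J_0$, Lemmas 1 and 5 bound the quantity $\beta$ of Lemma 2 by

$$\beta\le e^{-c_1k}+24\sqrt n\,\Theta^3\,2^{-J}.$$

At $J=J_0$ and $k=k(J_0)$ this is at most $1/2$, because $C_0$ is large. Lemmas 2 and 5 then give

$$\mathbb EN\le\bar N:=2e^{C_1k(J_0)}.$$

We run the algorithm with the larger parameters

$$J=J_0+\lceil\log_2(\bar N/\epsilon)\rceil,\qquad k=\max\{k(J),\ \lceil c_1^{-1}\log(2\bar N/\epsilon)\rceil\},$$

and an admissible $T$. Now $\beta\le\epsilon/\bar N$, so Lemma 2 bounds the failure probability in case (F) by $\epsilon$. In case (P) we condition on $b$ and apply Lemma 5(ii), noting that $3\sqrt n\,2^{-J}<n^{-3}$.

The preprocessing, each cube and each check cost $O(n^3)$ operations. By Lemma 5(i), the expected cost is $O(n^3e^{C_1k})$. Two applications of (16) give $k=O(\log(n/\epsilon)+\kappa)$. For constant $\sigma$ and $\epsilon=n^{-o(1)}$, two applications of (17) give $k=o(\log n)$. ■

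In particular, the equation $Ax-|x|=b$ with independent centered Gaussian entries of any constant variance is solved in expected time $n^{3+o(1)}$ with probability $1-o(1)$. For $\bar A=0$ we have $\kappa=\sigma^{-2}$, so the expected time stays polynomial down to $\sigma=(\log n)^{-1/2}$.

It remains to treat centers of large norm.

## 5. Expanding Subspace Algorithm for Arbitrary Centers

The bound on $\|\bar A\|$ was used in Lemma 4 and in the test (13). For a general center we do without the test, and we enlarge the search space at each step.

**Algorithm 2 (Expanding Subspace Algorithm).** *Let $k,J$ be positive integers. If $J(k+1)+1\ge p$, check all sign vectors. Otherwise build a tree of pairs $(W,x)$, where $W$ is a subspace of $R^p$, starting from $(\{0\},0)$ at depth $0$. For $j=1,\dots,J$, treat each pair $(W,x)$ at depth $j-1$ as follows.*

1. *Put $\tilde W=W+\operatorname{span}\{f(x)\}$.*
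2. *Adjoin $k$ coordinate vectors, by a fixed rule, to obtain $\hat W$ of dimension $\dim\tilde W+k$. Put $V=H^{-1}(\hat W)$.*
3. *Create a child $(\hat W,\hat x)$ for each point $\hat x$ of the cubic grid in $V$ of spacing $2^{-j}/\sqrt{\dim V}$ with $\|\hat x-x\|\le2^{2-j}$.*

*For each pair $(W,x)$ at depth $J$, check all sign vectors that differ from $\operatorname{sign}x$ in at most $k$ components.*

**Proposition 3 (Complexity for Arbitrary Centers).** *Assume (2) with any $\alpha\ge0$, and let $\Theta=n(1+\alpha)/\sigma$. For suitable parameters depending only on $n,\sigma,\alpha$, Algorithm 2 succeeds with probability at least $1-1/n$ in both cases (F) and (P). Almost surely it uses at most*

$$\exp\big(C\sigma^{-2}\log^5\Theta\big)$$

*operations.*

**Proof:** Take $J=\lceil\log_2(2\Theta^3)\rceil$ and $k\ge700\sigma^{-2}$. We have $\dim V\le J(k+1)+1$. By comparison of volumes each pair has $\exp(O(Jk))$ children, and they can be listed in that time. Since $J\ge\log_2n$, the whole algorithm takes $\exp(O(J^2k))$ operations. This bound also covers the case in which all sign vectors are checked. That case cannot fail, so we exclude it.

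Fix $v$, and work under $\mathbb P_v$ or $\mathbb Q_v$. Follow the branch that always takes the child closest to $v$, breaking ties by a fixed rule. Add $\operatorname{span}\{f(v)\}$ to each of the successive spaces $\{0\},\tilde W,\hat W,\dots$ on this branch, and call the resulting spaces $Y_0,Y_1,\dots$. Each $V$, and hence each chosen child, is determined by the current $Y_t$, $X_t$ and $H|_{X_t}$ together with their predecessors. Thus Lemma 3 applies.

Suppose that $\|x-v\|\le2^{1-j}$ at depth $j-1$, as is true for $j=1$. We claim that, except with conditional probability $2^{1-k}$,

$$\operatorname{dist}(v,V)\le2^{-j-1}. \tag{18}$$

If $f(v)\in\hat W$, then $v\in V$ and there is nothing to prove. Otherwise consider the step from $Y_t=\tilde W+\operatorname{span}\{f(v)\}$ to $Y_{t+1}=\hat W+\operatorname{span}\{f(v)\}$, for which $\dim U=k$. Put

$$d=\operatorname{dist}(f(v),\tilde W)\le\|f(v)-f(x)\|\le2^{1-j}.$$

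Let $r\in Y_{t+1}$ be orthogonal to $\hat W$ and scaled so that $r'f(v)=d$. Its projection onto $Y_t$ is the unit vector $y=P_{\tilde W^\perp}f(v)/d$. The functional $r'H$ on $X_{t+1}$ has kernel $V$ and takes the value $d$ at $v$. In the notation of (9), it follows that

$$\operatorname{dist}(v,V)=\frac{d}{\|r'H|_{X_{t+1}}\|}\le\frac{d}{\|y'\Gamma+(r-y)'\Lambda\|}.$$

By Lemma 3, $y'\Gamma$ is its mean plus $\sigma$ times a vector in $R^k$ that is fresh for a sigma-field containing $\mathcal F_t$, $U$ and $\Lambda$. By (7) and (8), the last denominator is less than 4 with probability at most

$$2\big(4\sqrt e/(\sigma\sqrt k)\big)^{k/2}\le2^{1-k}.$$

This proves (18), whatever the center may be.

The grid has covering radius $2^{-j-1}$ in $V$. When (18) holds, some grid point is therefore within $2^{-j}$ of $v$. It is within $2^{2-j}$ of $x$, so it defines a child. By induction the branch ends within $2^{-J}$ of $v$, except with probability $2J\,2^{-k}$.

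At the end of such a branch, signs can be wrong only where $|v_i|\le2^{-J}\le\Theta^{-3}/2$. By Lemma 1, the vectors with at least $k$ such components have $\rho$-measure at most $8\cdot2^{-k}$. Thus, in Lemma 2,

$$\beta\le(2J+8)\,2^{-k}.$$

For $k_0=\lceil700\sigma^{-2}+\log_2(4J+16)\rceil$ this is at most $1/2$. Hence $\mathbb EN\le\bar N:=\exp(CJ^2k_0)$.

Run the algorithm with $k=k_0+\lceil\log_2(n\bar N)\rceil$. In case (F), Lemma 2 bounds the failure probability by $1/n$. In case (P), no nonzero component of $v$ is as small as $2^{-J}$, so the failure probability is at most $2J\,2^{-k}\le1/n$. The cost is $\exp(O(J^4k_0))$, which is within the stated bound. ■

For $\|\bar A\|\le n^2$ and $\sigma=n^{-\tau}$ with fixed $0<\tau<1/2$, Proposition 3 lists all solutions in time $\exp(n^{2\tau+o(1)})$. Proposition 1 gives problems in the same class with $\exp(n^{2\tau-o(1)})$ solutions. The exponent $2\tau$ is therefore exact for listing throughout this range.

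## 6. Conclusion and Outlook

We have shown that, for square AV equations with $\|B\|\le1$ and a center of polynomial norm, Gaussian noise of size $\sigma$ leaves a search problem whose exponent is $\sigma^{-2}$, up to logarithmic factors. With a center of norm at most one and constant noise, the expected cost of finding all solutions with probability $1-o(1)$ is nearly cubic. The Gaussian version of the usual random test problem is thus easy, although its matrix has many singular values below one.

The results have limits. Operations are counted in exact real arithmetic, and the constants are too large for practical use. Every output is a true solution, but completeness holds only with high probability, so an empty output is not a certificate of unsolvability. Our analysis concerns two new algorithms and proves nothing about the successive linearization method of [6].

It would be useful to know whether constant noise gives polynomial time for every center, and whether Lemma 4 extends to uniformly distributed entries. Another question is whether unsolvable random problems have short certificates, in the spirit of the theorems of the alternative in [6].
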